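# On the Memory Needed for the Equivalence Between Temporal and Static Graph Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A temporal graph can be represented by a recurrent model that sees each snapshot once, or by a static graph neural network (GNN) applied to the whole history. Gao and Ribeiro (2022) stated that the two approaches are equally expressive when their GNNs are most expressive. We observe that this fails on four nodes, and we determine how much memory restores the equivalence. (a) With equivariant hidden states, a deterministic polynomial-time procedure turns any $n$-node temporal graph, online and without loss, into invariant tokens and one static graph with $O(\rho^2 n\log n)$ edges. Here $\rho$ bounds the spectral norm of a single snapshot. The bound does not depend on the number of snapshots, and the reduction exactly preserves $k$-Weisfeiler-Leman equivalence for every $k\ge2$. The bound is optimal for bounded-degree snapshots and within a logarithmic factor in general. (b) When only the outputs must be equivariant, $\Theta(\log n)$ bits per node are necessary and sufficient to put an arbitrary temporal graph into canonical form online. A recurrent model of logarithmic width therefore matches the most expressive static model on graphs, nodes and links.

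## 1. Introduction

Equivariant graph representations make predictions that do not depend on how the nodes are numbered. On static graphs their power is measured by the Weisfeiler-Leman (WL) hierarchy, which begins with message passing and ends with representations that separate all non-isomorphic graphs (Xu et al., 2019; Morris et al., 2019; Maron et al., 2019).

For graphs that change over time, Gao and Ribeiro (2022) identified two designs. *Time-and-graph* keeps one state per node and updates it with a GNN at each snapshot. *Time-then-graph* encodes the history of every node and edge, then runs a static GNN on the aggregated graph. They proved that the second design is strictly stronger with 1-WL GNNs, and stated that the gap closes with most expressive GNNs.

Time-then-graph pays for its power by keeping a state for every pair of nodes that has ever interacted. This can be $\Theta(n^2)$ states even when every snapshot is a matching. Behind the comparison lies a more basic question: **how much of the past must a recurrent model remember to be as expressive as a static model that sees all of it?**

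In this paper we answer that question. The answer depends on whether equivariance is required of the hidden states or only of the outputs.

**Contributions.**

1. Equivariant node states never suffice, whatever the GNN, width or precision. This corrects the final equality in Theorem 3.6 of Gao and Ribeiro (2022).
2. An equivariant memory of $O(\rho^2\log n)$ edges per node suffices for every level of the WL hierarchy at once, and can be maintained in polynomial time (Theorem 3.1). This is optimal up to a logarithmic factor, and optimal up to a constant for bounded degree (Theorem 3.2).
3. If the hidden states may break symmetry, $O(\log n)$ bits per node suffice on all temporal graphs, with exactly equivariant outputs (Theorem 3.3 and Corollary 3.4). Matching even time-then-1WL takes $\Omega(\log n)$ bits per node (Theorem 3.5).

## 2. Recurrent Models and Their Memory

**Background.** The node set is $V=\{1,\dots,n\}$ with $n\ge2$, and $\log$ has base 2.

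**Definition 2.1 (Static graph).** A static graph $X$ assigns a bit string, its attribute, to each pair in $V^2$. The empty string is the null attribute, and node attributes sit on the diagonal. A permutation $\pi\in S_n$ acts by $(\pi X)(\pi u,\pi v)=X(u,v)$.

We regard a relation $R\subseteq V^2$ as a static graph. We also regard a finite list of static graphs as one static graph whose attributes are lists. The size $|X|\ge1$ is the bit length of the list of non-null entries.

The *norm* of $X$ is the spectral norm of the 0/1 matrix of its non-null entries. It is at most $\Delta$ if each row and column has at most $\Delta$ such entries. A star with $\Delta$ leaves has norm $\sqrt\Delta$.

**Definition 2.2 (Temporal graph).** A temporal graph is a list $\mathcal G=(G_1,\dots,G_T)$ of static graphs, called snapshots. Regarded as one static graph, this list is its aggregated form. Thus $\mathcal G\cong\mathcal G'$ means that a single permutation maps every $G_t$ to $G'_t$. We write $L$ for an upper bound on $\sum_t|G_t|$.

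**Time-then-graph.** Write $X\equiv_kX'$ if $k$-WL does not separate $X$ and $X'$. Equivalently, they satisfy the same sentences of the counting logic $\mathsf C^{k+1}$ (Cai et al., 1992). In this numbering, 2-WL is the classical algorithm on pairs. We let $\equiv_\infty$ denote isomorphism, and use the same notation for graphs with a marked pair $(u,v)$. A marked node is the case $u=v$.

With injective sequence encoders, *time-then-$k$WL* separates exactly the temporal graphs with $\mathcal G\not\equiv_k\mathcal G'$. The case $k=\infty$ is *time-then-GNN$^+$*.

**Time-and-graph.** We use a definition broad enough to contain both designs.

**Definition 2.3 (Recurrent model).** A recurrent model computes states $H_t=U(H_{t-1},G_t)$, a graph output $y(H_T)$, and pair outputs $z(H_T,u,v)$.

- It has *equivariant outputs* if relabelling the input by $\pi$ leaves $y$ unchanged and moves the output at $(u,v)$ to $(\pi u,\pi v)$.
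- It has *equivariant states* if each state is a finite set of *records*, each a tuple of nodes together with an arbitrary value, and
$$\pi H_0=H_0,\qquad U(\pi H,\pi G)=\pi U(H,G),\qquad y(\pi H)=y(H),\qquad z(\pi H,\pi u,\pi v)=z(H,u,v).$$
Here $\pi$ acts on the tuples and not on the values.

A record is a *global*, *node* or *edge* record if its tuple is empty, one node, or two distinct nodes. Time-and-graph uses node records. Time-then-graph also has an edge record for each aggregated edge. *Memory* means the state carried between snapshots; scratch space within an update is not counted.

A state much shorter than the input cannot separate all inputs at once. As in work on succinct static GNNs (Aamand et al., 2022), we therefore allow random parameters.

**Definition 2.4 (Matching).** Let a model have a random parameter $\theta$, drawn independently of the input, and equivariant outputs for every $\theta$. It *matches time-then-$k$WL* with error $\delta$ if any two inputs that are not $\equiv_k$-equivalent receive different outputs with probability at least $1-\delta$. This applies to graphs and to marked pairs. By default $\delta=1/3$.

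Our constructions first produce a lossless stream of invariant *tokens*, one per snapshot. The parameter $\theta$ serves only to hash this stream into $O(\log(nL/\delta))$ bits (Appendix A.1).

## 3. Expressivity of Temporal Graph Representations with Small Memory

**Node states.** Consider the matchings $P=\{12,34\}$ and $P'=\{13,24\}$ on four nodes. Time-then-1WL separates $(P,P)$ from $(P',P)$, because only the first has a repeated edge.

Now take any model with equivariant states that uses only node and global records. Since $P$ is vertex-transitive, the state after $P$ is fixed by every permutation. It therefore equals the state after $P'$, and the two inputs produce identical states at both times.

So time-and-GNN$^+$ is not most expressive. The argument of Gao and Ribeiro (2022) composes an injective code for each snapshot with an injective sequence model. The first code is injective only up to isomorphism, and it loses the position of one snapshot relative to another.

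**Edge states.** Our first theorem shows that few edges are enough to remember these positions.

**Theorem 3.1 (Sparse Static Form).** *There is a deterministic recurrent model with equivariant states and polynomial-time updates, whose state $M_t$ is a list of relations on $V$ and which emits a token $\tau_t$ at each step, such that:*

1. *If every snapshot has norm at most $\rho$, the relations in $M_T$ have total size at most $32\rho^2n\ln n$.*
2. *The tokens are invariant, and $\tau_1,\dots,\tau_T$ and $M_T$ together determine $\mathcal G$.*
3. *For every $2\le k\le\infty$,*
$$\mathcal G\equiv_k\mathcal G'\iff(\tau_1,\dots,\tau_T)=(\tau'_1,\dots,\tau'_T)\ \text{ and }\ M_T\equiv_kM'_T.$$
*The same holds with marked pairs.*

Thus the hash of the tokens, together with one application of a static $k$-WL GNN to $M_T$, matches time-then-$k$WL. The recurrent part uses only 2-WL and is the same for every $k$.

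The model stores part of a snapshot only if 2-WL cannot already define that part from the memory. Each stored part enlarges a matrix algebra. In Appendix A.2 we show that this lowers an entropy by an amount proportional to the size of the part. The entropy starts at no more than $2\ln n$, which gives the bound (Appendix A.3).

**Theorem 3.2 (Cost of Equivariant States).** *Suppose a model with equivariant states matches time-then-1WL on the indicated inputs. Then for some input and some parameter it stores at least:*

1. *$\rho^2n/18$ edge records, if its tuples have length at most two, the snapshots have norm at most $\rho$, and $1\le\rho^2\le n/6$;*
2. *$(n\log n)/3$ edge records, if its tuples have length at most two, the snapshots are perfect matchings, and $n\ge4$ is a power of two;*
3. *$n(n-1)/2$ records, if its tuples have any length, the snapshots are arbitrary, and $n\equiv1\pmod4$ is prime.*

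The proof is in Appendix A.4. For bounded-degree snapshots, the right amount of equivariant memory is therefore $\Theta(\log n)$ edges per node. For general snapshots, equivariant memory is quadratic at every tensor order.

**States that break symmetry.** This quadratic cost comes from the equivariance of the states. It disappears when we ask only for equivariant outputs.

Let $\Phi$ be any most expressive static representation, that is, a map to bit strings with $\Phi(X)=\Phi(X')$ exactly when $X\cong X'$.

**Theorem 3.3 (Online Canonization).** *There is a recurrent model with $O(n\log n)$ bits of memory that, on reading $G_t$, emits a snapshot $C_t$ and computes a permutation $\lambda_t$, such that:*

1. *$\lambda_tG_s=C_s$ for all $s\le t$.*
2. *$(C_1,\dots,C_t)$ depends only on the isomorphism type of $(G_1,\dots,G_t)$.*
3. *The state determines $\lambda_t$ and the orbits of $K_t=\operatorname{Aut}(C_1,\dots,C_t)$ on $V^2$.*
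4. *However long the stream is, all but fewer than $3n/2$ steps take time $|G_t|\operatorname{polylog}n$. Each remaining step also takes expected time $\operatorname{poly}(n)$, with calls to $\Phi$ on $n$-node graphs.*

*Internal randomness does not affect $C_t$ or $\lambda_t$.*

With the canonical form of Babai (2019) as $\Phi$, the total expected time is $L\operatorname{polylog}n+n^{\operatorname{polylog}n}$. Some use of $\Phi$ is unavoidable, since the case $T=1$ is static canonization.

The difficulty is that a labelling chosen now may have to be revised later by any symmetry of the history, which is no longer available. Storing a general subgroup of $S_n$ takes $\Theta(n^2)$ bits. However, only its orbits on pairs matter. Appendix A.5 encodes these in $O(n\log n)$ bits, and Appendix A.6 completes the proof.

**Corollary 3.4 (Temporal-Static Equivalence).**

1. *Any recurrent model with $s$ bits of memory can be converted into one with equivariant outputs and $s+O(n\log n)$ bits. If its outputs were already equivariant, they are unchanged.*
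2. *A recurrent model with $O(n\log n+\log(L/\delta))$ bits matches time-then-GNN$^+$ with error $\delta$, on graphs, nodes and pairs.*

This model takes the time-and-graph form if the zero initial states are replaced by distinct identifiers from $\{1,\dots,n\}$ and a global readout is allowed. The node with identifier $i$ holds the $i$-th piece of the state. One message-passing layer and one readout collect the snapshot and the old state, and an unrestricted update function computes the new pieces. The outputs do not depend on how the identifiers were assigned.

**Theorem 3.5 (Cost of Arbitrary States).** *For every large $n$ there are two temporal graphs, each with two snapshots and separated by time-then-1WL, with the following property. Any randomized recurrent model that identifies each relabelling of either graph with probability at least $2/3$ needs $\Omega(n\log n)$ bits. In particular, so does any model that matches time-then-1WL.*

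The proof is in Appendix A.7. Up to a constant factor, the weakest and strongest levels of the hierarchy therefore cost the same memory. Table 1 collects the results.

| Hidden state | Snapshots | Necessary per node | Sufficient per node |
|---|---|---|---|
| Equivariant, on nodes | matchings | no amount suffices | none |
| Equivariant, on edges | bounded degree | $\Omega(\log n)$ edges | $O(\log n)$ edges |
| Equivariant, on edges | norm $\le\rho\le\sqrt{n/6}$ | $\Omega(\rho^2)$ edges | $O(\rho^2\log n)$ edges |
| Arbitrary | arbitrary | $\Omega(\log n)$ bits | $O(\log n)$ bits |

*Table 1. Memory needed to match time-then-$k$WL, for any $1\le k\le\infty$, apart from one global hash.*

## 4. Related Work

**Temporal expressivity.** Souza et al. (2022) compare temporal message passing with walk-based models. Chen and Wang (2023) and Sälzer et al. (2025) study logical expressiveness, while Heeg et al. (2025) and Sandfelder et al. (2026) develop temporal WL tests. Wałęga and Rawson (2025) distinguish snapshot-by-snapshot isomorphism from isomorphism by a single map, the distinction behind our four-node example. These works compare particular architectures. To our knowledge, none determines the memory needed to match a static model of the history.

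**Symmetry breaking.** Identifiers and random features increase the power of static GNNs (Murphy et al., 2019; Loukas, 2020; Abboud et al., 2021). Canonicalization gives exact equivariance when the whole input is available (Kaba et al., 2023), and Theorem 3.3 achieves this online. We use the reduction of Gurevich (1997) from canonization to complete invariants.

**Chains of algebras.** Lichter et al. (2019) and Döring and Neuen (2026) use matrix algebras to bound the number of 2-WL refinement steps, now known to be $O(n)$. Keeping $O(n)$ matchings still costs $n^2$ edges, so we need a bound on the total weight of a chain. Our entropy argument is in the spirit of Pimsner and Popa (1986) and Nayak (1999). Sutherland (2026) generates coherent configurations from few colours, whereas we use few pairs. Kammer et al. (2026) apply 2-WL to temporal exploration.

**Permutation groups.** Pyber (1993a; 1993b) showed that $S_n$ has $2^{\Theta(n^2)}$ subgroups but only $2^{O(n\log n)}$ minimally transitive ones; see also Xia and Zheng (2026). Our code follows the plan of such counting arguments. It combines the solvable generation theorem of Aschbacher and Guralnick (1982) with the orbit-merging argument of Babai et al. (1995). What we add is an explicit code with a polynomial-time encoder and fast access, and its use as a recurrent state.

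## 5. Conclusion and Future Work

Temporal and static representations become equivalent once the recurrent model remembers how its history is positioned on the nodes. For bounded-degree snapshots this takes $\Theta(\log n)$ equivariantly stored edges per node. For arbitrary snapshots it takes $\Theta(\log n)$ bits per node if the states may break symmetry.

These results concern separation and lossless re-encoding, and we make no empirical claims. A prescribed task can need more memory. For example, deciding whether two arbitrary snapshots share an edge contains the index problem and needs $\Omega(n^2)$ bits (Kremer et al., 1999). Our updates also use polynomial scratch space. It remains open to reduce that space, to close the logarithmic gap for growing $\rho$, and to match time-then-1WL on all inputs with both $O(\log n)$ bits per node and polynomial time.

## A. Proofs

### A.1. Hashing the Tokens

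Write the tokens consecutively in a self-delimiting code with digits 1 and 2. In both constructions the resulting string $w_1w_2\cdots$ has length at most some $\ell=O(L\log n)$.

Fix an odd prime $q\ge\ell/\delta$ with $q=O(\ell/\delta)$, and draw $\theta$ uniformly from $\mathbb F_q$. Start with $h=0$ and update $h\leftarrow\theta h+w_i$ at each digit. The digits are nonzero, so distinct strings give distinct polynomials in $\theta$ of degree less than $\ell$. Their values agree with probability at most $\ell/q\le\delta$.

### A.2. Chains of Matrix Algebras

Write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Distances are Frobenius distances.

**Lemma A.1 (Weighted Chains).** *Let $\mathcal A_0\subseteq\dots\subseteq\mathcal A_s$ be subalgebras of $\mathbb C^{n\times n}$ that contain the identity and are closed under conjugate transposition. For any nonzero $A_j\in\mathcal A_j$,*
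$$\sum_{j=1}^s\frac{\operatorname{dist}(A_j,\mathcal A_{j-1})^2}{\|A_j\|^2}\le4n\ln n.$$

*Proof.* **Roadmap:** We attach an entropy between $0$ and $2\ln n$ to each algebra, and show that its decrease at step $j$ pays for the $j$-th term.

Let $\mathcal U_j$ be the compact group of unitary matrices that commute with $\mathcal A_j$, so $\mathcal U_j\le\mathcal U_{j-1}$. Expectations over these groups use Haar measure. Give $\mathbb C^{n\times n}$ the inner product $\operatorname{tr}(X^*Y)/n$, under which every unitary is a unit vector. Define
$$\omega_j=\mathbb E_{U\in\mathcal U_j}\,|U\rangle\langle U|,\qquad S_j=-\operatorname{tr}(\omega_j\ln\omega_j),$$
where $|U\rangle\langle U|$ is the projection onto $U$ and logarithms are taken on the support. Each $\omega_j$ is a density operator in dimension $n^2$, so $0\le S_j\le2\ln n$. Its support is the span of $\mathcal U_j$, which lies in the support of $\omega_{j-1}$.

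**The decrease is a relative entropy.** For $W\in\mathcal U_{j-1}$, let $\Lambda_W$ be the unitary operator $X\mapsto WX$. By invariance of Haar measure, $\Lambda_W$ commutes with $\omega_{j-1}$, and $\mathbb E_W\Lambda_W\omega_j\Lambda_W^*=\omega_{j-1}$. Hence $\operatorname{tr}(\omega_j\ln\omega_{j-1})=\operatorname{tr}(\omega_{j-1}\ln\omega_{j-1})$, and
$$S_{j-1}-S_j=\operatorname{tr}\big(\omega_j(\ln\omega_j-\ln\omega_{j-1})\big).$$

Quantum relative entropy is at least the relative entropy of the outcomes of any measurement (Lindblad, 1975). Measure with $\Pi$ and its complement, where $\Pi$ projects onto the span of $\mathcal U_j$. Since $\operatorname{tr}(\Pi\omega_j)=1$,
$$S_{j-1}-S_j\ge-\ln\operatorname{tr}(\Pi\omega_{j-1})\ge1-\operatorname{tr}(\Pi\omega_{j-1})=\frac1n\,\mathbb E_{U\in\mathcal U_{j-1}}\|U-\Pi(U)\|_F^2.\tag{1}$$

**The decrease pays for the distance.** The matrix $\Pi(U)$ commutes with $A_j$, so
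$$\|A_jU-UA_j\|_F\le2\|A_j\|\,\|U-\Pi(U)\|_F.\tag{2}$$
The average $\mathbb E_{U\in\mathcal U_{j-1}}UA_jU^*$ is the orthogonal projection of $A_j$ onto the matrices that commute with $\mathcal U_{j-1}$. By the double commutant theorem, these matrices form $\mathcal A_{j-1}$. Expanding the square gives
$$\mathbb E\|A_jU-UA_j\|_F^2=\mathbb E\|A_j-UA_jU^*\|_F^2=2\operatorname{dist}(A_j,\mathcal A_{j-1})^2.\tag{3}$$
By (1)–(3), the $j$-th term is at most $2n(S_{j-1}-S_j)$. Summing over $j$ proves the lemma. ∎

### A.3. Sparse Static Form

Running 2-WL on $X$ partitions $V^2$ into *classes* in polynomial time. We number the classes by sorting the colours lexicographically in each round. We use three standard facts (Cai et al., 1992; Lichter et al., 2019).

- **(W1)** $X$ is constant on each class, and appending a relation to $X$ refines the partition. Each class is a biregular relation between two node sets. The 0/1 matrices of the classes span an algebra that contains the identity and is closed under conjugate transposition.
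- **(W2)** If $X\equiv_2X'$, they have equally many classes, and their $i$-th classes are defined by a common $\mathsf C^3$ formula. Binary relations defined by a common $\mathsf C^3$ formula have the same size in $X$ and $X'$.
- **(W3)** For $k\ge2$, the equivalence $\equiv_k$, with or without marked pairs, survives deleting corresponding relations. It also survives appending binary relations defined by a common $\mathsf C^3$ formula, as one sees by substituting the formula.

*Proof of Theorem 3.1.* **The construction.** Start with the empty list $M$. On reading $G_t$, repeat the following while $G_t$ is non-constant on some class of $M$:

1. Let $Q$ be the first such class.
2. Among the values that $G_t$ takes on $Q$, including null, let $a$ be a least frequent one. Break ties lexicographically.
3. Append $R=\{e\in Q:G_t(e)=a\}$ to $M$, and recompute the classes.

Each iteration strictly refines the partition, so there are fewer than $n^2$ iterations over the whole stream. Let $M_t$ be the resulting list. The token $\tau_t$ contains the length of $M_t$ and the pairs $(i,a)$ such that $G_t$ has the non-null value $a$ on the $i$-th class of $M_t$.

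The numbering of classes is equivariant. Hence $M_t$ is equivariant and $\tau_t$ is invariant. We store the $j$-th relation as records $((u,v),j)$.

**Size.** Let $M_T=(R_1,\dots,R_s)$. Let $A_j$ be the 0/1 matrix of $R_j$, and let $\mathcal A_j$ be the algebra that (W1) assigns to $(R_1,\dots,R_j)$. These satisfy the hypotheses of Lemma A.1.

Suppose $R_j$ was cut from the class $Q$ at time $t$. Then $|R_j|\le|Q|/2$. Projection onto $\mathcal A_{j-1}$ averages over classes, so
$$\operatorname{dist}(A_j,\mathcal A_{j-1})^2=|R_j|\Big(1-\frac{|R_j|}{|Q|}\Big)\ge\frac{|R_j|}2.$$

We claim that $\|A_j\|\le2\rho$. If $a$ is non-null, then $R_j$ lies in the support of $G_t$, and $\|A_j\|\le\rho$. If $a$ is null, let $Q$ be biregular between $I$ and $J$. Then $G_t$ has at least $|Q|/2$ non-null entries in $I\times J$. Testing against the indicator vectors of $I$ and $J$ gives
$$\rho\ge\frac{|Q|}{2\sqrt{|I||J|}}.$$
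By biregularity the matrix of $Q$ has norm $|Q|/\sqrt{|I||J|}$, and it dominates $A_j$ entrywise. This proves the claim.

Lemma A.1 now gives $\sum_j|R_j|/(8\rho^2)\le4n\ln n$, which is part 1.

**Reconstruction.** The token $\tau_t$ identifies $M_t$ as a prefix of $M_T$ and gives the value of $G_t$ on each of its classes. This proves part 2.

**Equivalence.** Suppose the tokens agree and $M_T\equiv_kM'_T$. Then $M_t\equiv_2M'_t$ for every $t$. By (W2), for each $a$ the sets $\{G_t=a\}$ and $\{G'_t=a\}$ are defined by a common formula over $M_T$ and $M'_T$. By (W3), $\mathcal G\equiv_k\mathcal G'$.

Conversely, suppose $\mathcal G\equiv_k\mathcal G'$. We show by induction that the two runs stay synchronized and satisfy $(\mathcal G,M)\equiv_k(\mathcal G',M')$. Given this equivalence, (W2) shows that for all $i$ and $a$, the value $a$ occurs equally often in the current snapshot on the $i$-th class in both runs. So either both loops stop and emit the same token, or both select the same $i$ and $a$. In the second case they append relations defined by a common formula, and (W3) continues the induction. At the end, delete $\mathcal G$ and $\mathcal G'$.

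Both directions carry a marked pair along unchanged. This proves part 3. ∎

### A.4. Cost of Equivariant States

*Proof of Theorem 3.2.* We use three observations. The state $H$ after a history is fixed by every automorphism of that history. If $\pi H=H$, the next snapshots $G$ and $\pi G$ give the same graph output, because $U(H,\pi G)=\pi U(H,G)$. Finally, time-then-1WL separates two inputs whenever some edge history occurs in only one of them.

**Part 1.** Let $D=2^d$ be the largest power of two with $D\le2\rho^2$. A *gadget* has the nodes $x\in\mathbb F_2^d$ and the nodes $(f,b)$, where $f$ is a nonzero linear form and $b\in\mathbb F_2$. The snapshot $S_f$ joins each $x$ to $(f,f(x))$. It consists of two stars and has norm $\sqrt{D/2}\le\rho$. For each $w\in\mathbb F_2^d$, the translation
$$x\mapsto x+w,\qquad(f,b)\mapsto(f,b+f(w))$$
preserves every $S_f$.

Take $N=\lfloor n/(3D)\rfloor\ge n/(6D)$ disjoint gadgets. Let $\mathcal G$ list the snapshots $S_f$ of all gadgets, one at a time. The resulting state $H$ is fixed by the translations of each gadget.

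Fix a gadget and a form $f$, and let $\pi$ swap $(f,0)$ and $(f,1)$. Suppose no record joins either of these nodes to a node $x$ of the same gadget. A record moved by $\pi$ then mentions at most one further node, which is outside the gadget or has the form $(f',b)$ with $f'\ne f$. On this record $\pi$ agrees with a translation by some $w$ with $f(w)=1$ and, in the second case, $f'(w)=0$. Hence $\pi H=H$.

The inputs $(\mathcal G,S_f)$ and $(\mathcal G,\pi S_f)$ then receive the same output, although only the first has a repeated edge. So such a joining record exists with probability at least $2/3$. Its $D$ translates are distinct records. Summing over gadgets and forms, the expected number of edge records is at least
$$\tfrac23N(D-1)D\ge nD/18\ge\rho^2n/18.$$

**Part 2.** Let $V=\mathbb F_2^d$ with basis $e_1,\dots,e_d$, and let $N_i$ match $x$ with $x+e_i$. The state $H$ after $\mathcal G=(N_1,\dots,N_d)$ is fixed by all translations. Suppose it always has at most $sn$ edge records. Then at most $s$ differences $u+v$ occur among them. Their span $W$ contains at most $s$ basis vectors.

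If $e_i,e_j\notin W$, there is an invertible linear map $\pi$ that fixes $W$ pointwise and sends $e_i$ to $e_j$. On each record $\pi$ agrees with a translation, so $\pi H=H$. Since $\pi N_i=N_j$, the inputs $(\mathcal G,N_i)$ and $(\mathcal G,N_j)$ receive the same output.

For uniformly random $i\ne j$, the model thus separates these inputs with probability at most $2s/d$. Time-then-1WL always separates them, so $s\ge d/3$.

**Part 3.** Let $P$ be the Paley graph on $\mathbb F_n$. Its complement $P'$ is a relabelling of it. The maps $x\mapsto ax+b$, with $a$ a nonzero square, form a transitive group of $n(n-1)/2$ automorphisms of $P$. Only the identity among them fixes two nodes. Hence a record that mentions two distinct nodes has $n(n-1)/2$ distinct images.

If the state after $P$ has fewer records than this, each record mentions at most one node. By transitivity the state is then fixed by all of $S_n$. So $(P,P)$ and $(P',P)$ give identical states, although only the first has a repeated edge. ∎

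### A.5. Short Codes for Orbits

**Proposition A.2 (Orbit Code).** *Given generators of $K\le S_n$, one can find in expected polynomial time $O(\log n)$ elements of $K$ that generate a subgroup with the same orbits on $V^2$ as $K$. They can be stored in $O(n\log n)$ bits in total, so that the image of any node under any of them is computable in time $\operatorname{polylog}n$.*

**Roadmap:** Few random elements capture the orbits of a group (Lemma A.3). In a solvable group each element costs only $O(n)$ bits (Lemma A.4). Every group is generated by a solvable subgroup and a constant number of further elements (Lemma A.5).

We use the following results.

- **(G1)** For a permutation group given by generators, one can compute in polynomial time its order, orbits, minimal blocks, point stabilizers, derived series, a chief series, and its largest solvable normal subgroup $\operatorname{Rad}$. One can also test membership and sample uniformly (Seress, 2003).
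- **(G2)** In polynomial time one can find a Sylow $p$-subgroup, its normalizer, and an element conjugating it to any given Sylow $p$-subgroup (Kantor, 1985; 1990).
- **(G3)** There is an absolute integer constant $b$ such that every finite group has at most $j^b$ core-free maximal subgroups of index $j$ (Pyber; see Lubotzky, 2002, and Liebeck et al., 2007). The *core* of a subgroup is the largest normal subgroup that it contains.

**Lemma A.3 (Few Elements).** *Let $S\le S_n$ and $d=\lceil\log_{4/3}(2n^2)\rceil$. With probability at least $1/2$, the subgroup generated by $d$ independent uniform elements of $S$ has the same orbits on $V^2$ as $S$.*

*Proof.* Add the elements one at a time. Call an orbit of the current subgroup *incomplete* if it is not an $S$-orbit. Its setwise stabilizer is a proper subgroup of $S$, so the next element moves it with probability at least $1/2$. A moved orbit merges with at least one other moved orbit. The expected number of incomplete orbits therefore shrinks by a factor $3/4$ at each step. After $d$ steps it is at most $n^2(3/4)^d\le1/2$. ∎

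**Lemma A.4 (Solvable Groups).** *Any $d=O(\log n)$ elements of a given solvable group $S\le S_n$ can be encoded, in polynomial time, in $O(n\log n)$ bits with access time $\operatorname{polylog}n$.*

*Proof.* We build sets $\Omega_0=V,\Omega_1,\dots$ on which $S$ acts. Given $\Omega_j$, mark and discard its fixed points. In each remaining orbit choose a minimal block $B$ with $|B|\ge2$, possibly the whole orbit.

The stabilizer of $B$ induces a primitive solvable group on $B$. By Galois' theorem, $|B|=p^r$ for a prime $p$, and this group acts by affine maps in suitable coordinates $\phi_B:B\to\mathbb F_p^r$. The coordinates can be computed from the last nontrivial term of its derived series, which is the translation group.

For each translate $B'$ of $B$, choose $s_{B'}\in S$ with $s_{B'}B=B'$, and put $\phi_{B'}=\phi_Bs_{B'}^{-1}$. Take $s_B=1$. For any $g\in S$, the map
$$\phi_{gB'}\,g\,\phi_{B'}^{-1}=\phi_B\,\big(s_{gB'}^{-1}\,g\,s_{B'}\big)\,\phi_B^{-1}$$
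is affine. It takes $(r^2+r)\lceil\log p\rceil=O(|B|)$ bits to write down.

Let $\Omega_{j+1}$ be the set of all these blocks. Then $|\Omega_{j+1}|\le|\Omega_j|/2$, so $\sum_j|\Omega_j|\le2n$.

At each level, store the tables that convert between a point and its block and coordinates. Also store, for each block, its $p$ and $r$ and pointers to its data. This takes $O(|\Omega_j|\log n)$ bits. Then store the affine map of each of the $d$ elements on each block, which takes $O(d|\Omega_j|)$ bits. The total over all levels is $O(n\log n)$.

To evaluate $g$ at a point that was not discarded, look up its block, find the image of that block recursively, and apply the stored affine map. There are $O(\log n)$ levels. ∎

The next lemma is a constructive form, with a larger constant, of a theorem of Aschbacher and Guralnick (1982).

**Lemma A.5 (Solvable Generation).** *Let $c=b+3$. Given $K\le S_n$, one can find in expected polynomial time a solvable subgroup $S\ge\operatorname{Rad}(K)$ and elements $x_1,\dots,x_c$ with $K=\langle S,x_1,\dots,x_c\rangle$.*

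*Proof.* Put $R=\operatorname{Rad}(K)$. If $R=K$, take $S=K$. Otherwise let $N/R$ be a minimal normal subgroup of $K/R$. To find one, multiply $R$ by the lowest term of a chief series that is not contained in $R$.

Choose a prime $p$ dividing $|N/R|$ and a Sylow $p$-subgroup $P$ of $N$. Put $K'=R\,\mathbf N_K(P)$, where $\mathbf N$ denotes the normalizer. The Frattini argument gives $K=NK'$. The group $RP$ is solvable, normal in $K'$, and strictly larger than $R$. Hence $K'<K$.

We can compute $K'$ by (G2). For each generator $g$ of $K$, find $h\in N$ with $P^g=P^h$. The elements $gh^{-1}$, together with $\mathbf N_N(P)$, generate $\mathbf N_K(P)$.

By recursion, write $K'=\langle S,y_1,\dots,y_c\rangle$ with $S$ solvable and $S\ge\operatorname{Rad}(K')\ge RP$. Set $x_i=y_ih_i$, with the $h_i$ independent and uniform in $N$. Then $\langle S,x_1,\dots,x_c\rangle N=K$. So if $S$ and the $x_i$ fail to generate $K$, the $x_i$ all lie in a maximal subgroup $B$ with
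$$RP\le B\qquad\text{and}\qquad BN=K.\tag{4}$$

**All subgroups satisfying (4) have the same core.** Let $Z=\{g\in K:[g,N]\le R\}$, a normal subgroup of $K$. Let $E$ be the core of $B$. Since $R\le E\cap N<N$, minimality gives $E\cap N=R$. Thus $E\le Z$.

Suppose $Z\not\le B$, so that $K=BZ$. Both $B$ and $Z$ normalize $B\cap N$, which is therefore normal in $K$. But $R<RP\le B\cap N<N$, contradicting minimality. Hence $Z\le B$, and $E=Z$.

**The failure probability is small.** By (G3) applied to $K/Z$, at most $j^b$ subgroups satisfying (4) have index $j$. Since $BN=K$, each $x_i$ lies in a given one with probability $1/j$. So we fail with probability at most $\sum_{j\ge2}j^{b-c}<1/2$.

We detect failure by comparing orders, and resample the $h_i$ until we succeed. The recursion makes one call per level and has depth at most $\log n!$. ∎

*Proof of Proposition A.2.* Find $S$ and $x_1,\dots,x_c$ by Lemma A.5. Sample $g_1,\dots,g_d\in S$ as in Lemma A.3 until they have the orbits of $S$ on $V^2$. A set of pairs fixed by all the $g_i$ and $x_i$ is then fixed by $S$ and the $x_i$, and hence by $K$. So these elements have the orbits of $K$. Store the $g_i$ by Lemma A.4 and the $x_i$ as plain tables. ∎

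### A.6. Online Canonization

**Lemma A.6 (Static Tools).** *With polynomially many calls to $\Phi$, one can compute from $X$ generators of $\operatorname{Aut}(X)$ and a permutation $\sigma_X$, such that $\sigma_XX=\sigma_YY$ whenever $X\cong Y$.*

*Proof.* We follow Gurevich (1997). Write $\Phi(X;v_1,\dots,v_i)$ for the value of $\Phi$ after these nodes receive the extra attributes $1,\dots,i$. Choose distinct $v_1,\dots,v_n$ in turn, each minimizing this value, with ties broken by the least node. By induction, the isomorphism type of $(X;v_1,\dots,v_i)$ depends only on that of $X$. Put $\sigma_X(v_i)=i$.

Next take any $i$ and any $w\notin\{v_1,\dots,v_{i-1}\}$ with $\Phi(X;v_1,\dots,v_{i-1},w)=\Phi(X;v_1,\dots,v_i)$. Completing the procedure from $w$ gives a permutation $\sigma'$ with $\sigma'X=\sigma_XX$. Then $\sigma'^{-1}\sigma_X$ is an automorphism that fixes $v_1,\dots,v_{i-1}$ and sends $v_i$ to $w$. These automorphisms represent all cosets along a chain of point stabilizers, so they generate $\operatorname{Aut}(X)$. ∎

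Given $C_1,\dots,C_t$, define the static graph $O_t$ by letting $O_t(u,v)$ be the lexicographically least pair in the $K_t$-orbit of $(u,v)$. Then
$$\operatorname{Aut}(O_t)=K_t.\tag{5}$$
Indeed, $K_t$ preserves $O_t$. Conversely, an automorphism of $O_t$ keeps each pair in its orbit, and every $C_s$ with $s\le t$ is constant on orbits.

*Proof of Theorem 3.3.* **The construction.** The state consists of $\lambda_t$ and the orbit code of $K_t$. It has $O(n\log n)$ bits and satisfies part 3. Initially $\lambda_0$ is the identity and $K_0=S_n$.

On reading $G_t$, put $B=\lambda_{t-1}G_t$ and test whether every stored element fixes $B$. This holds exactly when $B$ is constant on the orbits, that is, when $K_{t-1}$ fixes $B$.

If the test succeeds, emit $C_t=B$ and keep the state.

Otherwise decode $O=O_{t-1}$ and compute
$$\sigma=\sigma_{(O,B)},\qquad\kappa=\sigma_O^{-1}\,\sigma_{\sigma O}\,\sigma.$$
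Since $\sigma O\cong O$, we have $\sigma_{\sigma O}(\sigma O)=\sigma_OO$. Thus $\kappa O=O$, and $\kappa\in K_{t-1}$ by (5). Emit $C_t=\kappa B$ and set $\lambda_t=\kappa\lambda_{t-1}$. Compute $K_t=\operatorname{Aut}(O,C_t)$ by Lemma A.6 and encode it by Proposition A.2.

**Correctness.** Part 1 follows by induction, because $\kappa$ fixes $C_1,\dots,C_{t-1}$.

For part 2, run the model also on $\pi\mathcal G$, and mark that run with primes. By induction both runs have emitted the same $C_1,\dots,C_{t-1}$, so they have the same $K_{t-1}$ and $O$. By part 1, the permutation $g=\lambda'_{t-1}\pi\lambda_{t-1}^{-1}$ lies in $K_{t-1}$, and $B'=gB$. Hence the test has the same result in both runs.

If it succeeds, then $B'=B$. If it fails, then $(O,B)\cong(O,B')$, so $(\sigma O,\sigma B)=(\sigma'O,\sigma'B')$. The emitted snapshot $\sigma_O^{-1}\sigma_{\sigma O}(\sigma B)$ depends only on $O$ and this pair. In both cases $C_t=C'_t$.

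The choice of $C_t$ and $\lambda_t$ uses the code only through its orbits. It is therefore unaffected by the randomness of the encoder.

**Time.** The test applies $O(\log n)$ stored elements to the non-null entries of $B$ and compares sorted lists. This takes time $|G_t|\operatorname{polylog}n$.

When the test fails, we may replace the attributes of $B$ by their ranks before computing $\kappa$ and $K_t$. This is harmless because relabelling does not change the set of attribute values. The remaining work is expected $\operatorname{poly}(n)$ time with calls to $\Phi$.

A failed test implies $K_t<K_{t-1}$. Every chain of subgroups of $S_n$ has fewer than $3n/2$ strict inclusions (Cameron et al., 1989). This proves part 4. ∎

*Proof of Corollary 3.4.* Given a recurrent model $F$, feed it $C_1,C_2,\dots$ and return its graph output. For the pair $(u,v)$, return its output at the pair $O_T(\lambda_Tu,\lambda_Tv)$.

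On the input $\pi\mathcal G$ the emitted snapshots are the same, and $\lambda'_T\pi\lambda_T^{-1}\in K_T$. Hence
$$O_T(\lambda'_T\pi u,\lambda'_T\pi v)=O_T(\lambda_Tu,\lambda_Tv),$$
so the outputs are equivariant. Moreover, $F$ is evaluated on the image of $(\mathcal G,u,v)$ under $g\lambda_T$ for some $g\in K_T$. If $F$ had equivariant outputs, they are therefore unchanged. This proves part 1.

For part 2, let $F$ keep the hash $h$ of Appendix A.1, with outputs $y=h$ and $z(u,v)=(h,u,v)$. If two inputs emit different streams, their hashes differ with probability at least $1-\delta$. If they emit the same stream, they are isomorphic. If in addition the outputs at $(u,v)$ and $(u',v')$ agree, then some $g\in K_T$ maps $(\lambda_Tu,\lambda_Tv)$ to $(\lambda'_Tu',\lambda'_Tv')$. In that case $\lambda_T'^{-1}g\lambda_T$ is an isomorphism of the marked inputs. ∎

### A.7. Cost of Arbitrary States

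*Proof of Theorem 3.5.* Let $m$ be the largest even integer with $2m\le n$. Fix disjoint sets $I,J$ of $m$ nodes each, and leave the other nodes isolated. The first snapshot is the matching given by a bijection $\mu:I\to J$. The second is the star from a node $u\in I$ to a set $S\subset J$ of size $m/2$.

These inputs form exactly two isomorphism classes, according to whether $\mu(u)\in S$. Indeed, given two inputs on the same side, choose a permutation $\beta$ of $J$ with $\beta S=S'$ and $\beta\mu(u)=\mu'(u')$, and act on $I$ by $\mu'^{-1}\beta\mu$. Time-then-1WL separates the two classes, since only one has a repeated edge.

Suppose a model with $s$ bits identifies the class with probability at least $2/3$. Fix its randomness so that it succeeds with at least this probability on uniform $(\mu,u,S)$. Let $h(\mu)$ be its state after the first snapshot, and let $f_{h,u}(S)\in\{\pm1\}$ be its answer. For $w\in J$, put $\chi_w(S)=1$ if $w\in S$ and $-1$ otherwise. Define
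$$a(h,u,w)=\mathbb E_S\,f_{h,u}(S)\chi_w(S).$$
The success probability gives $\mathbb E_{\mu,u}\,a(h(\mu),u,\mu(u))\ge1/3$.

**Each state suggests few partners.** The Gram matrix of the $\chi_w$ has diagonal entries $1$ and off-diagonal entries $-1/(m-1)$. Its largest eigenvalue is $m/(m-1)\le2$, so $\sum_wa(h,u,w)^2\le2$. Say that $h$ *lists* $w$ for $u$ if $a(h,u,w)\ge1/9$. Then $h$ lists at most 162 nodes for each $u$.

**Many matchings follow these suggestions.** Since $a\le1$, the state $h(\mu)$ lists $\mu(u)$ for $u$ with probability at least $2/9$. Hence, for at least $m!/9$ bijections $\mu$, this holds at $j=\lceil m/9\rceil$ or more nodes $u$.

One state accounts for at most $2^m162^m(m-j)!$ such bijections: choose $j$ nodes, their listed images, and the rest of the bijection. Therefore
$$2^s\,324^m\,(m-j)!\ge m!/9.$$
It follows that $s\ge\log j!-O(m)=\Omega(n\log n)$.

Finally, suppose a model matches time-then-1WL. For each $\theta$ its graph output is constant on each of the two classes, and the two values differ with probability at least $2/3$. Comparing the output with these values identifies the class, so the bound applies. ∎
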